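# Modelling Each Functor Once: Tight Worst-Case Bounds on the Pseudo-Likelihood Gain

Claude

*Autonomous unpublished manuscript*

**Abstract** A Parametrized Bayes net represents a recursive dependency by repeating a functor with different first-order variables. The main functor node form of Schulte, Khosravi and Man lets only one repetition have parents, and it preserves the ground graph. We determine how much of the score can be preserved by its underlying idea, one conditional model per functor. We fix one population and $k$ variables, and measure a net by its unpenalized pseudo-likelihood gain over the empty graph. The main family may be copied to other nodes by renaming variables. If only unary attributes are predicted, with relationships available as predictors, the worst-case ratio of unrestricted to restricted gain is exactly the harmonic number $h_k$. If binary relationships are also predicted, it lies between $2h_k-2$ and $2h_k+8$. These two lower bounds use functors with large ranges, but a single Boolean relationship already forces a ratio of $(1/2-o(1))\ln k$. For every fixed maximum arity of at least two, $m$ families per functor retain a $\Theta(\min\{1,m/\log k\})$ share of the gain in the worst case.

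## 1 Introduction: Recursive Dependencies and Main Functor Nodes

Relational models often predict a property of one individual from the same property of others. The standard example is the clause
$$Smokes(Y)\leftarrow Smokes(X),\ Friend(X,Y).$$
A Bayes net for this clause has two nodes for the functor $Smokes$, and a learner could search for the parents of each separately.

Schulte, Khosravi and Man [1] avoid the duplication by giving parents to just one *main* node per functor. They prove that every stratified net can be brought into this form without changing its ground graph. Their motivation is statistical: nodes with the same functor are interchangeable, so one conditional model should serve for all of them. Their learner, however, evaluates nets by a pseudo-likelihood [2], and the ground graph does not determine this score. We ask how far the normal form theorem can be extended from ground graphs to scores. Two issues arise.

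(1) The pseudo-likelihood has one term for each node. If the relationships determine an attribute, an unrestricted net with $k$ variables is rewarded $k$ times, and a main functor net only once. This loss is easy to repair by copying the main family to the other nodes. Copying changes neither the ground graph nor the conditional probability table. We therefore allow any number of copies, provided that the net stays acyclic.

(2) A family with many parents predicts well, but few copies of it fit into an acyclic graph. A family with few parents can be copied often, but predicts less well. An unrestricted net can combine families of all sizes.

We show that the second issue cannot be repaired by any choice of main family, and that its worst-case cost is logarithmic in $k$. The lower bounds hold for all nets of the restricted kind, whether or not they have the ground graph of an optimal net. The upper bounds are achieved by stratified nets. They cover dependencies among links, which [1] names as a goal for future learning algorithms.

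*Paper Organization.* After related work and notation, we define the nets that model each functor once. We then state the bounds for attributes, for links, and for several families per functor. All proofs are collected in Section 7.

*Contributions.* Let $h_k=1+1/2+\dots+1/k$. For one population, $k\ge2$ variables and the unpenalized gain, we prove the following.

1. With one family per functor, the worst-case loss is a factor of exactly $h_k$ for unary attributes predicted with the help of relationships. It is $2h_k+O(1)$ when binary relationships are predicted. In both cases the ranges may be arbitrary finite sets.
2. A database with one Boolean relationship and nothing else can force a loss of $(1/2-o(1))\ln k$.
3. For every fixed maximum arity of at least two, $\Theta(\log k)$ families per functor are necessary and sufficient to guarantee a constant share of the gain.

## 2 Related Work

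*Relational Bayes Nets.* Parametrized Bayes nets are due to Poole [3]. Schulte [2] introduced the pseudo-likelihood based on random groundings, and Schulte *et al.* [4] developed the associated semantics. Schulte and Gholami [5] study penalized relational scores and their consistency. The closest result to ours is the normal form theorem [1, Theorem 1]. We know of no earlier bound on the score that is lost by modelling each functor once.

*Information Profiles.* Lavenant and Zanella [6] and Chen, Cong and Li [7] analyze parallel sampling through the information that $i$ random coordinates carry about a further coordinate. They express the sampling error as the error of a staircase approximation to this profile. For a single attribute, our problem is a one-step approximation of the same kind. The upper bound $h_k$ is then the familiar comparison between a single price and individual prices [8], and we borrow our weights from the tight instance of that comparison. Our lower bound realizes the instance in a database, using polynomial secret sharing [9]. For links, parent sets are graphs, and neither their information nor their number of copies is determined by their size.

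*Weak Saturation.* Placing copies of a link family acyclically is a rooted version of weak saturation in graphs. Bounding the number of copies by a rank is Kalai's method [10]. The matrix spaces in our proof of Theorem 2 are zero-diagonal variants of those used in bipartite rigidity [11].

## 3 Background and Notation

### 3.1 Functor Nodes and Nets

There is one finite population and a finite set of **functors**, each with a positive arity and a finite range. A **database** $\mathcal D$ gives each functor a value on every tuple of individuals.

Fix first-order variables $X_1,\dots,X_k$, where $k\ge2$ and no arity exceeds $k$. A **node** is a term $f(X_{i_1},\dots,X_{i_r})$ with distinct variables. As in the proofs of [1], nodes contain neither constants nor repeated variables. We write $V$ for the set of all nodes and $V_f$ for the nodes with functor $f$.

Each functor is declared to be a **target** or a **context** functor. Context functors may be used as predictors but are not predicted. This is how the learner of [1] treats relationship indicators. The context may be empty.

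A **net** is a directed acyclic graph on $V$ in which all context nodes are sources. Its **ground graph** consists of all instantiations of its nodes and edges. We call a net **stratified** if the functors can be linearly ordered so that every edge between different functors points forward. Such a net is also stratified in the sense of [1].

### 3.2 Pseudo-Likelihood Gain

Assign independent, uniformly random individuals to $X_1,\dots,X_k$, and look up the value of each node in $\mathcal D$. This makes the nodes jointly distributed random variables. We write $H$ for their entropy and $I$ for their mutual information, in bits. The joint distribution is invariant under **renamings**, that is, permutations of the variables.

The pseudo log-likelihood of a net $B$ is the expected log-probability that $B$ assigns to these values [2]. With the best conditional probability tables it equals $-\sum_v H(v\mid \mathrm{pa}(v))$. The improvement over the empty graph is
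$$\mathrm{gain}(B)=\sum_{v}I(v;\mathrm{pa}(v)).$$
Let $\mathrm{opt}(\mathcal D)$ be the largest gain of any net. If $T$ is the set of target nodes and $C$ the set of context nodes, the chain rule gives
$$\mathrm{opt}(\mathcal D)=\sum_{v\in T}H(v)-H(T\mid C).\tag{1}$$
The maximum is attained by listing $T$ in any order and making $C$ and all earlier nodes the parents of each target node. In particular, some stratified net is optimal.

## 4 Patterns and the Main Functor Node Form

A **family** $(v,S)$ consists of a child $v$ and its parent set $S$. For a renaming $\sigma$, we call $(\sigma v,\sigma S)$ a **copy** of $(v,S)$. Copies have the same ground edges, the same optimal table and the same gain $I(v;S)$.

**Definition 1** A **pattern** is the set of all copies of a family with at least one parent. A net is an **$m$-pattern net** if, for each functor, the families of its non-source nodes belong to at most $m$ patterns. The largest gain of an $m$-pattern net is $\mathrm{opt}_m(\mathcal D)$.

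A net is in main functor node form if each functor has at most one non-source node [1]. Every such net is a one-pattern net. Conversely, keeping one copy of each pattern turns a one-pattern net into a main functor net with the same ground graph. So the one-pattern nets are exactly the main functor nets with copies of their main families added.

**Definition 2** The **price** of a database with $\mathrm{opt}(\mathcal D)>0$ is $\mathrm{opt}(\mathcal D)/\mathrm{opt}_1(\mathcal D)$.

*Example.* Take $k=2$ and four people, one for each combination of drinking coffee and smoking. The target $Habit(x)$ records both bits. There are two context predicates: $Invites(x,y)$ holds if $x$ drinks coffee, and $Friend(x,y)$ holds if $x$ and $y$ agree on smoking. The net
$$Habit(X)\leftarrow Invites(X,Y),$$
$$Habit(Y)\leftarrow Invites(Y,X),\ Friend(X,Y),\ Habit(X)$$
gains $1+2=3$ bits. A pattern without a $Habit$ parent gains at most one bit and has at most two copies. A pattern with a $Habit$ parent gains at most two bits, and a second copy would create a cycle. Hence $\mathrm{opt}_1=2$. The first edge above is redundant in the ground graph, yet no one-pattern net recovers the bit that it earns.

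## 5 The Price of Modelling Each Functor Once

### 5.1 Dependencies Among Attributes

The example has price $3/2=h_2$. Our first theorem shows that this is the worst case for two variables, and gives the answer for every $k$.

**Theorem 1** *Let $k\ge2$.*

*(a) If all targets are unary, some stratified one-pattern net has gain at least $\mathrm{opt}(\mathcal D)/h_k$.*

*(b) For every $\varepsilon>0$ there is a database with one unary target and one binary context functor whose price exceeds $h_k-\varepsilon$. The ranges depend on $k$ and $\varepsilon$.*

The target in (b) has many independent components. A component of type $t$ becomes predictable when at most $t$ target nodes, including the child, are missing from the parent set. The components are weighted so that no single parent set is much better than another once its copies are counted.

### 5.2 Dependencies Among Links

A binary functor has $k(k-1)$ nodes, which suggests a price of about $2\ln k$. Unlike attribute nodes, however, two sets of link nodes of the same size need not be renamings of each other. The suggested value is nevertheless correct up to an additive constant.

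**Theorem 2** *Let $k\ge2$.*

*(a) If all targets have arity at most two, some stratified one-pattern net has gain at least $\mathrm{opt}(\mathcal D)/(2h_k+8)$.*

*(b) For every $\varepsilon>0$ there is a database with one binary target and no context whose price exceeds $2h_k-2-\varepsilon$. The range depends on $k$ and $\varepsilon$.*

For (a), we place the variables on a circle and predict short links from longer ones. Stretching the circle shows that a family designed for one length can be copied to most shorter links.

### 5.3 Boolean Predicates and Several Patterns

The lower bounds so far store many components in one value. A plain directed graph already shows a loss of the same order, and the gain at stake is large.

**Theorem 3** *For all sufficiently large $k$ there is a database $\mathcal D_k$, with one Boolean binary target and no context, such that $\mathrm{opt}(\mathcal D_k)\ge k^{3/2}$ and the price is at least $\frac12\ln k-O(\ln\ln k)$.*

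One might hope that two or three main nodes per functor would remove the loss. The last theorem shows that each further pattern helps only linearly.

**Theorem 4** *(a) For every $r$ there is a constant $c_r>0$ with the following property. For all $k\ge2$ and $m\ge1$, and every database whose targets have arity at most $r$, some stratified $m$-pattern net has gain at least*
$$c_r\min\{1,\ m/\ln k\}\cdot\mathrm{opt}(\mathcal D).$$

*(b) As $k\to\infty$, uniformly in $m$,*
$$\mathrm{opt}_m(\mathcal D_k)\le(2+o(1))\,\frac{m}{\ln k}\,\mathrm{opt}(\mathcal D_k).$$

### 5.4 Discussion

The theorems do not contradict [1, Theorem 1], which concerns ground graphs. They limit its extension to scores: for unbounded $k$, no normal form with a bounded number of patterns per functor retains a constant share of the gain.

Both nets in each comparison use the same $k$ variables, and a copy may permute variables but not identify them. The score has no complexity penalty, and the hard databases have large populations and large optimal families. We make no claim about typical data, or about predictions made after moralization with relearned weights.

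## 6 Conclusion and Future Work

Over one population and for bounded arity, modelling each functor once costs at most a logarithmic factor of the unpenalized pseudo-likelihood gain. This factor is unavoidable, even for one Boolean relationship. With unrestricted finite ranges, we found the worst case exactly for attributes and up to an additive constant for binary links.

Two leading constants remain open. For one Boolean relationship, the worst-case price lies between $(1/2-o(1))\ln k$ and $(2+o(1))\ln k$. For a fixed arity $r\ge3$, we have determined only its order $\log k$.

## 7 Proofs

*Preliminaries.* Fix an order of the target functors. For a target $f$, let $C_f$ consist of the context nodes and the nodes of all earlier targets. This set is invariant under renamings. For $v\in U\subseteq V_f$, define
$$g(v,U)=I\big(v;\ C_f\cup(V_f\setminus U)\big).$$
This is the gain of the family that uses every available parent outside $U$. It is invariant under renamings and does not increase when $U$ grows.

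Put $G_f=\sum_{v\in V_f}H(v)-H(V_f\mid C_f)$. By (1) and the chain rule, for every enumeration $v_1,\dots,v_N$ of $V_f$,
$$\mathrm{opt}(\mathcal D)=\sum_fG_f,\qquad G_f=\sum_{j=1}^N g(v_j,\{v_1,\dots,v_j\}).\tag{2}$$

An *$f$-net* is a net in which only nodes of $V_f$ have parents, and these parents lie in $C_f\cup V_f$. Let $\beta_m$ be the largest gain of an $m$-pattern $f$-net. The union of one $f$-net for each target is a stratified net, and the gains add. So for part (a) of Theorems 1, 2 and 4 it suffices to compare $G_f$ with $\beta_m$ for a single $f$.

**Lemma 1** *Let $v\in U\subseteq V_f$, and let $u_1,\dots,u_c$ be distinct nodes of $V_f$. Suppose that for each $i$ some renaming $\sigma_i$ maps $u_i$ to $v$ and $\{u_1,\dots,u_i\}$ into $U$. Then $g(v,U)\le\beta_1/c$.*

*Proof.* Give $u_i$ the parents $\sigma_i^{-1}(C_f\cup(V_f\setminus U))$, and make all other nodes sources. None of $u_1,\dots,u_i$ is a parent of $u_i$, so the graph is acyclic. It has one pattern and gain $c\,g(v,U)$. ∎

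**Lemma 2** *Let $\sigma$ be a renaming, and let $v_1,\dots,v_n\in V_f$ be distinct nodes with $v_{i+1}=\sigma v_i$. Put $g_j=g(v_j,\{v_1,\dots,v_j\})$ and $K=\lfloor\log_2n\rfloor+1$. Then*
$$\sum_{j=1}^ng_j\le h_n\beta_1\qquad\text{and}\qquad \beta_m\ge\frac{\min\{m,K\}}{2K}\sum_{j=1}^ng_j.$$

*Proof.* For $i\le j$, the renaming $\sigma^{j-i}$ maps $v_i$ to $v_j$ and $\{v_1,\dots,v_i\}$ into $\{v_1,\dots,v_j\}$. Lemma 1 gives $g_j\le\beta_1/j$, which proves the first claim. The same renaming shows that $g_j\le g_i$.

For $s=0,\dots,K-1$, let block $s$ consist of the nodes $v_i$ with $2^{s-1}<i\le2^s$. As in Lemma 1, give each of them a copy of the family that defines $g_{2^s}$. No $v_i$ receives a parent among $v_1,\dots,v_i$, so the blocks together form a net. Block $s$ uses one pattern and gains at least
$$2^{s-1}g_{2^s}\ \ge\ \tfrac12\sum_{2^s\le j<2^{s+1},\ j\le n}g_j.$$
Keep the $\min\{m,K\}$ blocks with the largest gains. ∎

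### Proof of Theorem 1

(a) The $k$ nodes of a unary functor form one orbit under a cyclic renaming. By (2) and Lemma 2, $G_f\le h_k\beta_1$.

(b) *The database.* Let $M=k!$. Put $M_t=M/t-M/(t+1)$ for $1\le t<k$, and $M_k=M/k$. These are integers, and $\sum_{t\ge j}M_t=M/j$. There will be $M$ components, of which $M_t$ have type $t$.

Let $q$ be a prime. An individual $x$ has a label $p_x\in\mathbb F_q$. For each component of type $t$, it also has a scalar $z_x\in\mathbb F_q$ and a polynomial $a_x$ over $\mathbb F_q$ of degree less than $k-t$. For $t=k$ the polynomial is zero. The population contains every combination once. In a random grounding, all these quantities are therefore independent and uniform.

The target $A(x)$ lists $a_x(p_x)+z_x$ for all components. The context functor $Link(x,y)$ lists $p_x$ and, for all components, the pair $(z_x,\ a_x-a_y)$.

*The gains.* Measure information in units of $\log_2q$. Each target node is uniform and has entropy $M$. The context nodes together reveal exactly the labels, the scalars and the differences $a_{X_i}-a_{X_1}$. Given this information, the polynomials $a_{X_1}$ of the different components are still independent and uniform. Each component of $A(X_i)$ equals $a_{X_1}(p_{X_i})$ plus a known offset.

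Let $\gamma_i$ be the gain of a family whose parents are the whole context and $i$ other target nodes. Suppose that the $k$ labels are distinct, which has probability tending to 1 as $q\to\infty$. By interpolation, a component of type $t$ of the child is determined by the parents if $i\ge k-t$, and is uniform given the parents otherwise. Hence
$$\gamma_i\to\sum_{t\ge k-i}M_t=\frac{M}{k-i}.$$
By (2), $\mathrm{opt}=\sum_{i=0}^{k-1}\gamma_i\to Mh_k$.

Now consider a one-pattern net whose pattern has $i$ target parents. The first non-source node in a topological order has $i$ target parents that are sources. So the net has at most $k-i$ copies, each with gain at most $\gamma_i$. Thus $\mathrm{opt}_1\le\max_i(k-i)\gamma_i\to M$, and the claim follows for large $q$. ∎

### Proof of Theorem 2

(a) Unary targets are covered by Theorem 1, so let $f$ be binary. Index the variables by $0,\dots,k-1$, and write $(x,y)$ for $f(X_x,X_y)$. The *length* of this node is $(y-x)\bmod k$. Rotations of the indices preserve length, and there are $k$ nodes of each length $1,\dots,k-1$.

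Apply (2) to an enumeration by increasing length that begins with $(0,1),(1,2),\dots,(k-1,0)$. By Lemma 2, these first $k$ nodes contribute at most $h_k\beta_1$.

For $1\le d\le k-2$, let $U_d$ consist of $(0,d+1)$ and all nodes of length at most $d$. Put $\gamma_d=g((0,d+1),U_d)$. By rotation and monotonicity, each node of length $d+1$ contributes at most $\gamma_d$. Therefore
$$G_f\le h_k\beta_1+\sum_{d=1}^{k-2}k\gamma_d.\tag{3}$$

*Short links: $d\le(k-1)/2$.* List the nodes $(x,y)$ with $0\le x<y\le k-d-1$ and $y-x\le d$. Order them by increasing length, breaking ties by increasing $x$. Their number is
$$\sum_{i=1}^d(k-d-i)=\frac{d(2k-3d-1)}2.$$

We check the hypothesis of Lemma 1 for a listed node $(x,y)$ of length $i$. Define
$$\psi(z)=z\ \text{ for } z<y,\qquad \psi(z)=z+d+1-i\ \text{ for } z\ge y.$$
This is an increasing map from $\{0,\dots,k-d-1\}$ into $\{0,\dots,k-1\}$. It sends $(x,y)$ to $(x,x+d+1)$.

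An earlier node $(x',y')$ of length $i'$ keeps its length unless $x'<y\le y'$. In that case $i'<i$, because earlier nodes of length $i$ have $y'<y$. Its new length is then $i'+d+1-i\le d$. So extending $\psi$ to a permutation and rotating by $-x$ gives the required renaming.

Since $2k-3d-1\ge(k+1)/2$, Lemma 1 yields
$$k\gamma_d\le\frac{2k\,\beta_1}{d(2k-3d-1)}=\Big(\frac1d+\frac{3d+1}{d(2k-3d-1)}\Big)\beta_1\le\Big(\frac1d+\frac8{k+1}\Big)\beta_1.$$
These terms sum to at most $(h_k+4)\beta_1$.

*Long links: $k/2\le d\le k-2$.* Split $\{0,\dots,d+1\}$ into a lower interval $P$ and an upper interval $Q$ whose sizes differ by at most one. Then $(0,d+1)\in P\times Q\subseteq U_d$. The renamings that preserve $P$ and $Q$ act transitively on $P\times Q$. So Lemma 1 applies to any listing of this set, with $c=|P||Q|\ge d(d+1)/4$. If there are any such $d$, their terms sum to at most
$$\sum_{d=\lceil k/2\rceil}^{k-2}\frac{4k\,\beta_1}{d(d+1)}=4k\Big(\frac1{\lceil k/2\rceil}-\frac1{k-1}\Big)\beta_1\le4\beta_1.$$

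Substituting both sums into (3) gives $G_f\le(2h_k+8)\beta_1$.

(b) *The database.* Put $w_t=t^{-2}-(t+1)^{-2}$ for $1\le t\le k-2$, and $w_{k-1}=(k-1)^{-2}$. Then $\sum_{t\ge j}w_t=j^{-2}$ for $1\le j\le k-1$. Let $q$ be a power of two and let $M=q\,(k!)^2$. There will be $M$ components, of which $Mw_t$ have type $t$.

An individual $x$ has a label $p_x\in\mathbb F_q$. For each component of type $t$, it also has two polynomials $a_x,b_x$ over $\mathbb F_q$ of degree less than $k-t$. Again the population contains every combination once. The target $R(x,y)$ lists, for all components,
$$a_x(p_y)+b_y(p_x)-a_x(p_x)-b_x(p_x).\tag{4}$$

*Ranks.* At each node, (4) is a linear form in the coefficients of the polynomials of $X_1,\dots,X_k$. Treat the labels as indeterminates $p_1,\dots,p_k$. For $S\subseteq V$, let $\mathrm{rk}_t(S)$ be the rank of the type-$t$ forms of $S$ over the field $F=\mathbb F_2(p_1,\dots,p_k)$. This rank is invariant under renamings. A single node has rank 1, because the constant term of $b_y$ occurs in (4) with coefficient 1. We claim that
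$$\mathrm{rk}_t(V)=|V|-t^2.\tag{5}$$

Let $E\subseteq F^k$ be the space of evaluations at $p_1,\dots,p_k$ of polynomials of degree less than $k-t$. It has dimension $k-t$. The $k\times k$ matrices with entries $a_i(p_j)+b_j(p_i)$ form the space $W=F^k\otimes E+E\otimes F^k$. The quotient by $W$ is $(F^k/E)\otimes(F^k/E)$, so $\dim W=k^2-t^2$.

Since $t<k$, the space $W$ contains all matrices with constant rows. Its zero-diagonal subspace therefore has dimension $k^2-t^2-k$. Formula (4) subtracts from each row its diagonal entry, which projects $W$ onto that subspace. As $|V|=k^2-k$, this proves (5).

*Entropies.* Fix $k$ and let $q\to\infty$. The ranks $\mathrm{rk}_t(S)$ are witnessed by finitely many nonzero minors. A nonzero polynomial of degree $e$ vanishes at a random point over $\mathbb F_q$ with probability at most $e/q$ [12], and substitution cannot increase a rank. So with probability tending to 1, the random labels give exactly these ranks.

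Given the labels, the components are independent, and each has entropy $\log_2q$ times its rank on $S$. The labels themselves have entropy $k\log_2q=o(M\log_2q)$. Consequently,
$$\frac{H(S)}{M\log_2q}\to\sum_tw_t\,\mathrm{rk}_t(S)\qquad\text{for every }S\subseteq V.$$
For a net $B$, let $n_t(B)$ count the nodes whose type-$t$ form lies in the span of their parents' forms. Since $I(v;S)=H(v)+H(S)-H(S\cup\{v\})$, we obtain
$$\frac{\mathrm{gain}(B)}{M\log_2q}\to\sum_tw_t\,n_t(B).\tag{6}$$

*The comparison.* By acyclicity, the nodes not counted by $n_t(B)$ span all type-$t$ forms. So (5) gives $n_t(B)\le t^2$, with equality for a complete acyclic graph. For such a graph, summation by parts shows that the limit in (6) is
$$\sum_{t=1}^{k-1}w_tt^2=\sum_{t=1}^{k-1}\frac{2t-1}{t^2}\ge\sum_{t=1}^{k-1}\frac2{t+1}=2h_k-2.$$

In a one-pattern net with $c$ copies, invariance under renamings gives $n_t(B)\in\{0,c\}$. The value $c$ is possible only if $t^2\ge c$. The limit in (6) is therefore at most $c\sum_{t:\,t^2\ge c}w_t\le1$. There are finitely many nets, so the claim follows for large $q$. ∎

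### Proof of Theorem 3

*The database.* Let $k$ be large, and put
$$\lambda=\lceil\ln k\rceil,\qquad s=\lambda\lceil\sqrt k\rceil,\qquad t=\lambda s,\qquad \pi_l=\frac1\lambda\Big(1-\frac1\lambda\Big)^{l-1}\quad(l\ge1).$$
Let $L$ be the largest index with $\pi_Lk\ge2t$. From $\pi_{L+1}k<2t$ and $1-1/\lambda\ge e^{-1/(\lambda-1)}$ we get
$$L>(\lambda-1)\ln\frac{k}{2\lambda t}=(\lambda-1)\Big(\tfrac12\ln k-O(\ln\ln k)\Big).\tag{7}$$
For $1\le l\le L$, let $d_l=\lceil\pi_lk\rceil-t$. Then $d_l\ge t$ and $t-1<\pi_lk-d_l\le t$. Put $\pi_0=1-\sum_{l=1}^L\pi_l$ and $d_0=2k$.

An individual $x$ has a class $\kappa(x)\in\{0,\dots,L\}$ and a feature vector $\varphi_x\in\mathbb F_2^{d_{\kappa(x)}}$. It also has a preference vector $\alpha_x^l\in\mathbb F_2^{d_l}$ for every class $l$. We choose multiplicities so that a random individual has class $l$ with probability $\pi_l$ and, given its class, has independent uniform vectors. All probabilities are rational, so a finite population suffices. The target is the inner product
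$$R(x,y)=\langle\alpha_x^{\kappa(y)},\varphi_y\rangle\in\mathbb F_2.$$
We view the node $R(X_i,X_j)$ as the entry in row $i$ and column $j$ of a matrix.

*One-pattern nets.* After renaming, the pattern has child $R(X_1,X_2)$. Let $J\subseteq\{3,\dots,k\}$ be the set of columns of its parents in row 1, and put $j=k-1-|J|\ge1$. In any row, the first non-source node in a topological order has $|J|$ parents in that row, and all of them are sources. So each row has at most $j$ copies, and the net has at most $kj$.

To bound the gain of one copy, reveal all classes, all feature vectors, and the preference vectors of $X_2,\dots,X_k$. This determines every parent outside row 1. Let $l=\kappa(X_2)$. Given this information and the parents in row 1, the child is a fair bit unless the following event occurs:
$$\mathcal E:\quad \varphi_{X_2}\in\mathrm{span}\{\varphi_{X_i}: i\in J,\ \kappa(X_i)=l\}.$$
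The gain of a copy is therefore at most $\Pr(\mathcal E)$.

Condition on $l$, and let $Z$ be the number of indices $i\in J$ with $\kappa(X_i)=l$. Given $Z\le d_l-s$, the event $\mathcal E$ has probability at most $2^{-s}$. There are three cases.

1. If $l=0$, then $Z\le k\le d_0-s$.
2. If $l\ge1$ and $\pi_lj\ge t+2s$, then $Z$ is binomial with mean at most $\pi_l(k-j)\le d_l-2s$. Hoeffding's inequality [13] gives $\Pr(Z>d_l-s)\le e^{-2s^2/k}\le e^{-2\lambda^2}$.
3. The remaining classes have $\pi_l<(t+2s)/j$. Their probabilities decrease geometrically with ratio $1-1/\lambda$, so they sum to at most $\lambda(t+2s)/j=(\lambda+2)t/j$.

Hence $\Pr(\mathcal E)\le(\lambda+2)t/j+2^{-s}+e^{-2\lambda^2}$. The last two terms are $o(k^{-2})$. Multiplying by $kj$ gives
$$\mathrm{opt}_1(\mathcal D_k)\le(\lambda+2)kt+o(1).\tag{8}$$

*Unrestricted nets.* Given the class and feature vector of its column, a node is a fair bit unless that vector is zero. Each node therefore has entropy at least $1-2^{-t}$, and $\sum_vH(v)\ge k^2-k-o(1)$.

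For $d\le k$, the number of binary $k\times n$ matrices of rank at most $d$ is at most
$$2^{\,n+kn-(k-d)(n-d)}.$$
If $n<d$, this is at least the number of all $k\times n$ matrices. If $n\ge d$, choose $d$ spanning columns in at most $2^n$ ways, then their $kd$ entries, then $d$ coefficients for each other column.

Consider the full $k\times k$ matrix of values $R(X_i,X_j)$, including the diagonal. The classes of its columns have entropy at most $k\log_2(L+1)$. The columns of class $l\ge1$ form a matrix of rank at most $d_l$, and their expected number is $\pi_lk$. For class 0 we allow $k$ bits per column. The counting bound is linear in $n$ in the exponent, so taking expectations gives
$$H(V)\le k\log_2(L+1)+k+k^2-\sum_{l=1}^L(k-d_l)(\pi_lk-d_l).$$
Here $\pi_lk-d_l>t-1$. Also $\sum_{l=1}^L(k-d_l)\ge(L-1)k$, because $d_l\le\pi_lk$. By (1),
$$\mathrm{opt}(\mathcal D_k)\ge(L-1)k(t-1)-2k-k\log_2(L+1)-o(1)=\big(1-O(1/\lambda)\big)Lkt.$$
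This exceeds $k^{3/2}$ for large $k$. Dividing by (8) and using (7) gives a price of at least $\frac12\ln k-O(\ln\ln k)$. ∎

### Proof of Theorem 4

(a) Let $f$ have arity $\rho\le r$, and let $N=|V_f|\le k^\rho$. We first find a renaming with an orbit $O\subseteq V_f$ of size $n\ge c'_rN$, for a constant $c'_r>0$.

If $k$ is smaller than $\rho$ times the $\rho$-th prime, then $N$ is bounded in terms of $r$, and a single node suffices. Otherwise, for $i=1,\dots,\rho$, let $n_i$ be the largest power of the $i$-th prime that does not exceed $k/\rho$. Take a renaming with disjoint cycles of lengths $n_1,\dots,n_\rho$, and a node whose $i$-th argument lies in the $i$-th cycle. The lengths are pairwise coprime, so the orbit has size $\prod_in_i=\Omega_r(k^\rho)$.

Next we use a standard averaging argument. Fix a linear order on $V_f$. For every renaming $\tau$, invariance and the chain rule give
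$$H\big(O\mid C_f\cup(V_f\setminus O)\big)=H\big(\tau O\mid C_f\cup(V_f\setminus\tau O)\big)\le\sum_{v\in\tau O}H\big(v\mid C_f\cup\{u\in V_f:u<v\}\big).$$
For uniformly random $\tau$, each node lies in $\tau O$ with probability $n/N$. So the left side is at most $(n/N)H(V_f\mid C_f)$.

All nodes of $V_f$ have the same entropy. The gains $g_j$ of Lemma 2 for the orbit $O$ therefore satisfy
$$\sum_{j=1}^ng_j=\sum_{v\in O}H(v)-H\big(O\mid C_f\cup(V_f\setminus O)\big)\ge\frac nN\,G_f\ge c'_rG_f.$$
The second claim of Lemma 2, with $K\le r\log_2k+1$, completes the proof.

(b) The non-source families of an $m$-pattern net can be split into $m$ groups, each with at most one pattern per functor. Each group forms a one-pattern net. Thus $\mathrm{opt}_m\le m\cdot\mathrm{opt}_1$, and the claim follows from Theorem 3. ∎
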